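\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tV}{\tilde V}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\tr}{tr}

\title{The Minimax Few-Shot Error under Directional Neural Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Few-shot transfer from a frozen representation can be certified by two quantities: the class-distance-normalized variance (CDNV) and its component along the decision axis, the directional CDNV. Suppose that they are at most $V$ and $t$, respectively. For $C$ classes and $m$ shots, Luthra, Salunkhe and Galanti bounded the nearest-centroid error by $4(C-1)t$ plus corrections that include a term of order $CV^2/m$ and a fourth moment. We prove that the best guarantee available to any classifier is
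\[
\frac{2(C-1)t}{1+4t}+\Theta\bigl(\min\{1,V/m\}\bigr)
\qquad\text{whenever } V\ge3 \text{ and } (C-1)t\le\tfrac18 .
\]
The leading constant is halved, the finite-shot term is smaller by a factor of order $CV$, and only second moments are needed. The guarantee is attained by a convex program that corrects the empirical centroids, followed by a randomized threshold. For the nearest-centroid rule itself, we remove the fourth moment and give a bound that is never larger than the earlier one. We also show that this rule cannot avoid the order $CV^2/m$.
\end{abstract}

\section{Introduction}

A self-supervised encoder is often evaluated by freezing it and fitting a simple classifier to a few labeled examples. Its classes are usually not tight clusters. Their total variance is large relative to the distances between their means, although their variance along the lines joining the means is small \cite{LYG,LSG}. The first ratio is the CDNV and the second is the directional CDNV.

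Luthra, Salunkhe and Galanti \cite{LSG} call this geometry directional neural collapse. Their main theorem bounds the error of the nearest-class-centroid (NCC) rule by a directional term plus finite-shot corrections. With $C$ classes and CDNV of size $V\ge1$, the corrections become small only when the number of shots is much larger than $CV^2$. This is a severe requirement when $V$ is large, which is the case the theory is meant to cover. It leads to the question we study:

\begin{center}
\fbox{\parbox{0.85\linewidth}{\centering\bfseries\itshape What is the smallest few-shot error that directional collapse can guarantee, and how many shots does it take to reach it?}}
\end{center}

We determine the limiting error exactly and the number of shots up to an absolute constant. Order $V/\varepsilon$ shots per class are necessary and sufficient to come within $\varepsilon$ of the limit, however many classes there are.

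\subsection{Contributions}
\begin{itemize}
\item \textbf{A smaller leading term and a smaller finite-shot correction.}
We construct an affine one-versus-one probe whose leading coefficient is $2$ instead of $4$, and whose correction is of order $V/m$ instead of $CV^2/m$ (Thm.~\ref{thm:joint}). The class means and covariances are arbitrary. A simpler variant has small explicit constants but keeps the factor $C$ (Thm.~\ref{thm:pair}).

\item \textbf{A matching lower bound for all classifiers.}
One family of distributions shows that neither the limiting error nor the order of the correction can be reduced (Thm.~\ref{thm:minimax}).

\item \textbf{The worst-case order of the NCC error.}
We improve the NCC bound of \cite{LSG} on every instance and remove its side conditions. We also prove that NCC can need order $CV^2/\varepsilon$ shots when the directional CDNV is zero (Thm.~\ref{thm:ncc}). A change of classifier is therefore necessary for the rate $V/m$.
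\end{itemize}

\section{Related Work}

{\bf Collapse and few-shot transfer.\enspace}
Galanti, Gy\"orgy and Hutter \cite{GGH1,GGH2} introduced the CDNV and used it to bound few-shot error. The directional version is due to Luthra, Yang and Galanti \cite{LYG}, whose bound was sharpened in \cite{LSG}. Other analyses of centroid classifiers through moments of the margin include \cite{HS,SGS}. The covariance overlaps in our NCC bound already appear in the theory of Sorscher, Ganguli and Sompolinsky \cite{SGS}.

The closest later result we know is by Luthra, Bryant, Zhu and Galanti \cite{LBZG}. They obtain an NCC bound that is linear in the CDNV and free of fourth moments, for two classes whose mixture is exactly centered and whitened. Its leading coefficient is $4$ in our normalization. We need no whitening, allow any number of classes, halve the leading term, and prove optimality.

\medskip\noindent{\bf Classification from known moments.\enspace}
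Lanckriet et al.\ \cite{Lan} study worst-case linear classification when means and covariances are given. For two equally likely classes on the line with mean gap $1$ and variance $t$, Frigyik and Gupta \cite{FG} use a shared atom to show that the Bayes error can be $2t/(1+4t)$. Nishiyama's total variation inequality \cite{Nis} implies that this is the worst case. The two-class value with known moments is thus not new. Our results concern its multiclass form and the cost of reaching it from samples. Randomized minimax rules under moment constraints also appear in \cite{FT}.

\medskip\noindent{\bf Learning near an initial estimate.\enspace}
Initializing a linear head at the class centroids is an established practice \cite{Dhi}, and regularization toward a given predictor is analyzed in \cite{KO,Den}. We use the standard analyses of online gradient descent \cite{Zin} and of replace-one stability \cite{BE,SSBD}. Our loss is a rescaled modified Huber loss \cite{Zha}, applied to the strongest competitor as in \cite{CS}. The lower bound combines the shared atoms of \cite{FG} with the unseen-points argument of \cite{EHKV}.

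\section{Problem Setup}

Fix an encoder $f:\mathcal X\to\R^d$ and class distributions $D_1,\dots,D_C$, with $C\ge2$. For $x\sim D_c$, let $f(x)$ have mean $\mu_c$, covariance $\Sigma_c$ and total variance $v_c:=\tr\Sigma_c<\infty$. Assume that $d_{ij}:=\|\mu_j-\mu_i\|>0$ for $i\ne j$. The CDNV and the directional CDNV are
\[
V_{ij}:=\frac{v_i+v_j}{d_{ij}^2},\qquad
\tV_{ij}:=\frac{(\mu_j-\mu_i)^\top\Sigma_i(\mu_j-\mu_i)}{d_{ij}^4}.
\]
We also use $r_i:=\min_{j\ne i}d_{ij}$ and $W_i:=v_i/r_i^2\le\max_{j\ne i}V_{ij}$.

A rule $A$ receives independent features $z_{c,1},\dots,z_{c,m}$ from each class and returns a classifier $\widehat y$. With $z_i$ a fresh feature from class $i$, its error is
\[
\err^A_m(f):=\frac1C\sum_{i=1}^C\Pr\bigl(\widehat y(z_i)\ne i\bigr).
\]
As in \cite{LSG}, the probability covers the support set, the test point and any randomness of the rule.

\medskip\noindent{\bf Downstream classifiers.\enspace}
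NCC returns a class whose empirical mean $\widehat\mu_c$ is closest to the test feature.

Our two probes learn affine scores $g_{ij}:\R^d\to\R$ with $g_{ij}+g_{ji}=1$. Each probe draws one threshold $U$ with density $4\min\{u,1-u\}$ on $[0,1]$, independently of the data. For $i<j$, class $i$ \emph{beats} $j$ at $z$ if $g_{ij}(z)<U$, and otherwise $j$ beats $i$. The prediction is the class that beats all others, or any class if there is none. For $C=2$ this is a linear classifier. Both probes are trained with
\[
\phi(x):=\begin{cases}0,&x\le0,\\ 2x^2,&0\le x\le\frac12,\\ 2x-\frac12,&x\ge\frac12.\end{cases}
\]

\noindent{\bf The pairwise probe.\enspace}
Let $n=\lfloor m/2\rfloor$ and let $a_c$ be the mean of the first $n$ features of class $c$. For $i<j$ put $h:=\|a_j-a_i\|^2$. If $h=0$, set $g_{ij}\equiv\frac12$. Otherwise let $\Pi$ be the projection onto the hyperplane $\{\beta:\langle\beta,a_j-a_i\rangle=1\}$. Start from $\beta_1:=(a_j-a_i)/h$, and for $s=1,\dots,n$ set
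\[
\beta_{s+1}:=\Pi\Bigl(\beta_s-\frac{\nabla L_s(\beta_s)}{2nh}\Bigr),\qquad
L_s(\beta):=\tfrac12\phi(\langle\beta,z_{i,n+s}-a_i\rangle)+\tfrac12\phi(\langle\beta,a_j-z_{j,n+s}\rangle).
\]
The score is $g_{ij}(z):=\langle\bar\beta,z-a_i\rangle$, where $\bar\beta:=\frac1n\sum_{s=1}^n\beta_s$.

\medskip\noindent{\bf The joint probe.\enspace}
Choose $\tau\ge0$ and put $\lambda:=1/(1+4\tau)$. Take three disjoint blocks of $n=\lfloor m/3\rfloor$ features from each class. Let $a_c^1,a_c^2$ be the means of the first two blocks, and set
\[
a_c:=a_c^1,\qquad h_{ij}:=\max_{k=1,2}\|a_j^k-a_i^k\|^2,\qquad \rho_c:=\min_{j\ne c}\sqrt{h_{cj}} .
\]
If the maximum is zero, set $h_{ij}:=1$ instead. For $\omega=(\theta_c,b_c)_{c\le C}\in(\R^d\times\R)^C$, define corrected centroids $w_c:=a_c+\rho_c\theta_c$, and scores and losses
\begin{align*}
g_{ij}(\omega,z)&:=\frac12+\frac{\lambda}{h_{ij}}\Bigl\langle w_j-w_i,\ z-\frac{a_i+a_j}2\Bigr\rangle+b_i-b_j,\\
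\ell_i(\omega,z)&:=\mathbf 1\{\|z-a_i\|^2\le n\rho_i^2\}\Bigl[\phi\bigl(\max_{j<i}g_{ij}(\omega,z)\bigr)+\phi\bigl(\max_{j>i}g_{ij}(\omega,z)\bigr)\Bigr].
\end{align*}
An empty maximum contributes zero. The probe uses the scores $g_{ij}(\widehat\omega,\cdot)$, where $\widehat\omega$ minimizes the strongly convex function
\[
J(\omega):=\sum_{i=1}^C\frac1n\sum_{s=2n+1}^{3n}\ell_i(\omega,z_{i,s})+96\|\omega\|^2 .
\]

\section{Theoretical Analysis}

\subsection{Background}

Theorem 4.1 of \cite{LSG} assumes $m\ge10$ and $|v_j-v_i|<m\,d_{ij}^2$ for all pairs. It states that
\begin{equation}\label{eq:old}
\err^{\rm NCC}_m(f)\le\frac1C\sum_i\sum_{j\ne i}
\frac{4\tV_{ij}+\bigl(\sqrt{E^1_{ij}}+\sqrt{E^2_{ij}}+\sqrt{E^3_{ij}}\bigr)^2}{\bigl(1+\frac{v_j-v_i}{m d_{ij}^2}\bigr)^2},
\end{equation}
where
\[
E^1_{ij}=\frac{4V_{ij}^2+V_{ij}}m,\qquad E^2_{ij}=\frac{V_{ij}}m,\qquad E^3_{ij}=\frac{\Theta_{ij}+2(m-1)V_{ij}^2}{m^3},
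\]
and $\Theta_{ij}=(\EE\|z_i-\mu_i\|^4+\EE\|z_j-\mu_j\|^4)/d_{ij}^4$. For two classes with a centered and whitened mixture, and with $t=(\tV_{12}+\tV_{21})/2$, the bound of \cite{LBZG} reads
\begin{equation}\label{eq:white}
\err^{\rm NCC}_m(f)\le\frac{4t+2V_{12}/m}{1+4t}+\frac{2t}{2t+m}.
\end{equation}

\subsection{Results}

\begin{theorem}\label{thm:joint}
There is an absolute constant $K\ge1$ with the following property. Let $C\ge2$, $m\ge3$ and $\tau\ge0$. Put $T_{ij}:=\max\{\tau,(\tV_{ij}+\tV_{ji})/2\}$ and $S_i:=\sum_{j\ne i}T_{ij}$. Then the joint probe satisfies
\[
\err^{\rm joint}_m(f)\le\frac1C\sum_i\sum_{j\ne i}\frac{2T_{ij}}{1+4\tau}
+\frac Km\cdot\frac1C\sum_i(1+S_i)(S_i+W_i).
\]
\end{theorem}

With $\tau=0$ the probe uses no knowledge of the distributions, and the first term equals $\frac1C\sum_i\sum_{j\ne i}2\tV_{ij}$. This is half the limit of \eqref{eq:old} as $m\to\infty$. For two classes, $\tau=t$ gives half the limit of \eqref{eq:white}.

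Under directional collapse, say $S_i\le1$ for all $i$, the second term is at most
\[
\frac{2K}{m}\Bigl(1+\frac1C\sum_i\max_{j\ne i}V_{ij}\Bigr).
\]
So the sum $\sum_{j\ne i}V_{ij}^2$ in \eqref{eq:old} is replaced by $\max_{j\ne i}V_{ij}$. The proof balances two costs, each of order $W_i/m$ for class $i$. One is the penalty for moving the empirical centroid to the true one. The other is the sensitivity of the fit to a single example. Each loss involves at most two competitors at a time, so neither cost grows with $C$.

Our proof gives a large value of $K$. For numerical certificates with few classes, the next bound is more useful.

\begin{theorem}\label{thm:pair}
Let $C\ge2$, $m\ge2$ and $n=\lfloor m/2\rfloor$. The pairwise probe satisfies
\[
\err^{\rm pair}_m(f)\le\Bigl(1+\frac1{\sqrt n}\Bigr)^2\frac1C\sum_i\sum_{j\ne i}\Bigl(2\tV_{ij}+\frac{2V_{ij}}n\Bigr).
\]
\end{theorem}

For example, take $C=2$, $v_1=v_2$, $\tV_{12}=\tV_{21}=0.04$, $V_{12}=10$ and $m=500$. The right side of \eqref{eq:old} exceeds $1$, whereas Thm.~\ref{thm:pair} certifies an error below $0.19$. If a deterministic rule is wanted, both theorems hold for the fixed threshold $U=\frac12$ with their right sides doubled.

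\medskip\noindent{\bf Optimality of both terms.\enspace}
Let $\mathcal P(t,V)$ be the set of $C$-class problems, in any dimension, with $\tV_{ij}\le t$ and $V_{ij}\le V$ for all $i\ne j$. Define
\[
\mathcal R_m(t,V):=\inf_A\ \sup_{\mathcal P(t,V)}\err^A_m(f).
\]
The infimum is over all rules, which may be nonlinear, randomized and informed of $t$ and $V$.

\begin{theorem}[Minimax few-shot error]\label{thm:minimax}
Let $C\ge2$, $m\ge1$, $V\ge3$ and $0\le(C-1)t\le\frac18$. Then
\[
\frac1{100}\min\Bigl\{1,\frac Vm\Bigr\}\ \le\ \mathcal R_m(t,V)-\frac{2(C-1)t}{1+4t}\ \le\ 2K\min\Bigl\{1,\frac Vm\Bigr\}.
\]
The lower bound holds in each dimension $d\ge C(1+V/3)$.
\end{theorem}

The restriction on $t$ excludes only cases in which small error is impossible: by monotonicity, $\mathcal R_m(t,V)\ge\frac16$ for every $m$ once $(C-1)t\ge\frac18$. The theorem is consistent with the optimality of the constant $4$ proved in \cite{LSG}, because that argument concerns the midpoint threshold used by NCC.

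\subsection{The worst-case error of the nearest centroid}

Let $F_{ij}:=\|\Sigma_i+\Sigma_j\|_F^2/d_{ij}^4$. Then $F_{ij}\le V_{ij}^2$, and $F_{ij}$ is much smaller when the variance is spread over many directions.

\begin{theorem}\label{thm:ncc}
Let $C\ge2$ and $m\ge1$.
\begin{enumerate}
\item[(a)] Under second moments alone,
\[
\err^{\rm NCC}_m(f)\le\frac1C\sum_i\Bigl[\frac{2W_i}m+\sum_{j\ne i}\Bigl(4\bigl(1+\tfrac1m\bigr)\tV_{ij}+\frac{2F_{ij}}m\Bigr)\Bigr].
\]
Whenever \eqref{eq:old} applies, this right side is at most the right side of \eqref{eq:old}.
\item[(b)] For every $V\ge3$, some problem in $\mathcal P(0,V)$ has $\err^{\rm NCC}_m(f)\ge\frac1{192}\min\{1,CV^2/m\}$.
\end{enumerate}
\end{theorem}

In the range of Thm.~\ref{thm:minimax}, the worst-case NCC error is therefore of order $\min\{1,Ct+CV^2/m\}$. At $t=0$, guaranteeing a small error $\varepsilon$ takes order $CV^2/\varepsilon$ shots with NCC and order $V/\varepsilon$ shots with the joint probe. This is a worst-case comparison, and the example in (b) has rare large outliers. We do not claim that our probes beat NCC on every distribution.

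\section*{Impact Statement}

The paper proves bounds on the number of labels needed to adapt a fixed representation. It uses no data and reports no experiments.

\appendix

\section{Proofs}

When a pair $(i,j)$ is fixed, we write $\nu:=\mu_j-\mu_i$. The symbol $\lesssim$ hides an absolute constant.

\begin{lemma}[The surrogate loss]\label{lem:phi}
The function $\phi$ is convex and satisfies $0\le\phi'\le2$, $\phi(x)\le2x^2$ and $(\phi')^2\le8\phi$. Fix the scores, a point $z$, and a nonempty set $\mathcal J$ of classes that are all larger than $i$ or all smaller than $i$. Then
\[
\Pr\nolimits_U(\text{some }j\in\mathcal J\text{ beats }i\text{ at }z)\le\phi\bigl(\max_{j\in\mathcal J}g_{ij}(z)\bigr).
\]
For the fixed threshold $U=\frac12$, the same holds with $2\phi$ in place of $\phi$.
\end{lemma}

\begin{proof}
The properties of $\phi$ follow from its definition. Let $x$ be the maximum in the display. The event is $\{U\le x\}$ in the first case and $\{1-U<x\}$ in the second. Both $U$ and $1-U$ have density $4\min\{u,1-u\}\le\phi'(u)$ on $[0,1]$, so the probability is at most $\phi(x)$. Finally, $\mathbf 1\{x\ge\frac12\}\le2\phi(x)$.
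\end{proof}

The threshold enters the proofs only through this lemma. For $U=\frac12$, the same proofs therefore bound half the error probability.

\subsection{The pairwise probe}

\begin{proof}[Proof of Thm.~\ref{thm:pair}]
Fix $i<j$. For $c\in\{i,j\}$ put $\delta_c:=a_c-\mu_c$ and $e_c:=\langle\nu,\delta_c\rangle/d_{ij}^2$. Let $e:=e_j-e_i$ and $\sigma:=\tV_{ij}+\tV_{ji}$. Then
\[
\EE e=0,\qquad \EE e^2=\EE(e_i^2+e_j^2)=\sigma/n,\qquad \langle\nu,a_j-a_i\rangle=d_{ij}^2(1+e).
\]
By Cauchy--Schwarz, $h\ge d_{ij}^2(1+e)^2$.

Condition on the first $n$ features of each class. Let $P$ be the average of the conditional probabilities that $j$ beats $i$ at $z_i$ and that $i$ beats $j$ at $z_j$. Let $L(\beta)$ be the conditional mean of $L_s(\beta)$. By Lem.~\ref{lem:phi}, $P\le\EE L(\bar\beta)$.

Suppose that $1+e\ne0$. Then $\beta^*:=\nu/(d_{ij}^2(1+e))$ lies in the hyperplane. With $\eta:=1/(2nh)$, convexity and nonexpansiveness of $\Pi$ give
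\[
2\eta\bigl(L_s(\beta_s)-L_s(\beta^*)\bigr)\le\|\beta_s-\beta^*\|^2-\|\beta_{s+1}-\beta^*\|^2+\eta^2\|\nabla L_s(\beta_s)\|^2 .
\]
Since $\phi'\le2$, the conditional mean of the squared gradient is at most $2M$, where $M:=v_i+v_j+\|\delta_i\|^2+\|\delta_j\|^2$. The iterate $\beta_s$ is conditionally independent of $L_s$. Summing over $s$ and using Jensen's inequality, we get
\[
P\le L(\beta^*)+h\|\beta_1-\beta^*\|^2+\frac M{2nh}.
\]
From $\phi(x)\le2x^2$ we have $L(\beta^*)\le(\sigma+e_i^2+e_j^2)/(1+e)^2$. Also $h\|\beta_1-\beta^*\|^2=h\|\beta^*\|^2-1$. Hence
\[
(1+e)^2P\le N:=\sigma+e_i^2+e_j^2+\Bigl(\frac h{d_{ij}^2}-(1+e)^2\Bigr)+\frac M{2nd_{ij}^2}.
\]
As $N\ge0$, this also holds when $1+e=0$, which includes the case $h=0$.

Now remove the conditioning. Since $\EE h=d_{ij}^2(1+V_{ij}/n)$ and $\EE M\le2d_{ij}^2V_{ij}$, we have $\EE N\le\sigma+2V_{ij}/n$. Since $P\le1$,
\[
\sqrt P\le|1+e|\sqrt P+|e|\le\sqrt N+|e|.
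\]
Minkowski's inequality gives
\[
\EE P\le\Bigl(\sqrt{\sigma+2V_{ij}/n}+\sqrt{\sigma/n}\Bigr)^2\le(1+n^{-1/2})^2(\sigma+2V_{ij}/n).
\]
By a union bound, the error is at most $2/C$ times the sum of $\EE P$ over the pairs $i<j$.
\end{proof}

\subsection{The joint probe}

Write $R_i(z):=\|z-a_i\|/\rho_i$ and $\Gamma_i:=\min\{1,R_i(z_i)^2/n\}$. The numbers $\rho_i$, $\rho_j$ and $\|a_j-a_i\|$ are all at most $\sqrt{h_{ij}}$, so
\begin{equation}\label{eq:mid}
\Bigl\|z-\frac{a_i+a_j}2\Bigr\|\le\bigl(R_i(z)+\tfrac12\bigr)\sqrt{h_{ij}} .
\end{equation}
We first compare the probe with an arbitrary parameter, and then construct a good one.

\begin{proposition}[Oracle inequality]\label{prop:oracle}
If $\omega^*$ depends on the data only through the first two blocks, then
\[
C\cdot\err^{\rm joint}_m(f)\le\Bigl(1+\frac1n\Bigr)\EE\Bigl[\sum_i\ell_i(\omega^*,z_i)+96\|\omega^*\|^2\Bigr]+3\sum_i\EE\Gamma_i .
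\]
\end{proposition}

\begin{proof}
We argue conditionally on the first two blocks.

\emph{Subgradients.} Let $R=R_i(z)$. The score $g_{ij}$ is affine in $\omega$ and involves only $\theta_i,\theta_j,b_i,b_j$. By \eqref{eq:mid},
\[
\|\nabla_\omega g_{ij}\|^2\le2(R+\tfrac12)^2+2\le4R^2+3 .
\]
Let $\phi_1',\phi_2'$ be the derivatives of $\phi$ at the two maxima in $\ell_i$. If $R^2\le n$, choosing a maximizing index in each gives a subgradient $\psi_i(\omega,z)$ of $\ell_i(\cdot,z)$ with squared norm at most $(\phi_1'+\phi_2')^2(4R^2+3)$. Lem.~\ref{lem:phi} gives $(\phi_1'+\phi_2')^2\le16\min\{1,\ell_i\}$. If $R^2>n$, the loss vanishes identically and we take $\psi_i=0$. In both cases
\begin{equation}\label{eq:grad}
\|\psi_i(\omega,z)\|^2\le64\min\{R^2,n\}+48\,\ell_i(\omega,z).
\end{equation}
When $R^2\le n$ we also have $g_{ij}(0,z)\le1+\sqrt n$. Thus $J(0)$, $\|\widehat\omega\|$ and the losses at $\widehat\omega$ are bounded, and the expectations below are finite.

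\emph{Stability.} Fix a feature $z$ in the third block of class $i$. Let $\widehat\omega'$ be the minimizer after $z$ is replaced by the test feature $z_i$, and put
\[
B:=\ell_i(\widehat\omega',z)-\ell_i(\widehat\omega,z)+\ell_i(\widehat\omega,z_i)-\ell_i(\widehat\omega',z_i).
\]
Adding the strong convexity inequalities of the two objectives, and then using convexity of $\ell_i$, gives
\[
192n\|\widehat\omega-\widehat\omega'\|^2\le B\le\bigl(\|\psi_i(\widehat\omega',z)\|+\|\psi_i(\widehat\omega,z_i)\|\bigr)\|\widehat\omega-\widehat\omega'\|.
\]
Hence $B\le(\|\psi_i(\widehat\omega',z)\|^2+\|\psi_i(\widehat\omega,z_i)\|^2)/(96n)$. Exchanging $z$ and $z_i$ preserves the joint law of the data. So \eqref{eq:grad} yields
\[
\EE\ell_i(\widehat\omega,z_i)-\EE\ell_i(\widehat\omega,z)=\tfrac12\EE B\le\tfrac23\EE\Gamma_i+\tfrac1{2n}\EE\ell_i(\widehat\omega,z_i).
\]

\emph{Conclusion.} Average over the third block and sum over $i$. Using $(1-\frac1{2n})^{-1}\le1+\frac1n\le2$ and $J(\widehat\omega)\le J(\omega^*)$, we obtain
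\[
\sum_i\EE\ell_i(\widehat\omega,z_i)\le\bigl(1+\tfrac1n\bigr)\EE J(\omega^*)+\tfrac43\sum_i\EE\Gamma_i .
\]
The third block is independent of $\omega^*$, so $\EE J(\omega^*)=\EE[\sum_i\ell_i(\omega^*,z_i)+96\|\omega^*\|^2]$. By Lem.~\ref{lem:phi}, the probability over $U$ of misclassifying $z_i$ is at most $\ell_i(\widehat\omega,z_i)+\Gamma_i$. Averaging over the first two blocks finishes the proof.
\end{proof}

\noindent{\bf Regular classes.\enspace}
Put
\[
\delta_c^k:=a_c^k-\mu_c,\qquad \eta_c:=\frac{\|\delta_c^1\|}{r_c},\qquad \epsilon_c:=\frac{\|\delta_c^1\|^2+\|\delta_c^2\|^2}{r_c^2}.
\]
Then $\EE\eta_c^2=W_c/n$ and $\EE\epsilon_c=2W_c/n$. For a pair $(i,j)$ and a block $k\in\{1,2\}$, let $e_k:=\langle\nu,\delta_j^k-\delta_i^k\rangle/d_{ij}^2$. We have
\begin{equation}\label{eq:ek}
\EE e_k=0,\qquad \EE e_k^2\le\frac{2T_{ij}}n,\qquad
\frac{\|a_j^k-a_i^k\|^2}{d_{ij}^2}=1+2e_k+\frac{\|\delta_j^k-\delta_i^k\|^2}{d_{ij}^2}.
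\end{equation}
Call the pair \emph{short} in block $k$ if $\|a_j^k-a_i^k\|^2<d_{ij}^2/2$. This forces $e_k<-\frac14$, so it has probability at most $32T_{ij}/n$.

Call a class \emph{irregular} if it belongs to a pair that is short in both blocks, and \emph{regular} otherwise. A regular class $c$ has $h_{cj}\ge d_{cj}^2/2$ for all $j\ne c$, and hence $\rho_c^2\ge r_c^2/2$. Let $I_c$ be the indicator that $c$ is irregular. Union bounds and independence of the blocks give
\begin{equation}\label{eq:irr}
\EE I_c\le\min\Bigl\{\frac{32S_c}n,\Bigl(\frac{32S_c}n\Bigr)^2\Bigr\},\qquad
\EE[I_c\eta_c^2]\le\frac{32S_c}n\cdot\frac{W_c}n .
\end{equation}
For the second inequality, bound $I_c$ by the indicator that some pair containing $c$ is short in block $2$. That event is independent of $\eta_c$.

\medskip\noindent{\bf The comparator.\enspace}
Define $\omega^*$ by
\[
(\theta_c^*,b_c^*):=\begin{cases}\bigl(-\delta_c^1/\rho_c,\ \min\{\frac12,2\epsilon_c\}\bigr),&c\text{ regular},\\[2pt]
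\bigl(0,\ 3\sqrt n\,(1+\eta_c)\bigr),&c\text{ irregular}.\end{cases}
\]
Its corrected centroids are $w_c^*=\mu_c$ for regular $c$ and $w_c^*=a_c$ for irregular $c$. For each ordered pair $(i,j)$, set
\[
G:=\max\{\tfrac12,1+2e_1,1+2e_2\},\qquad X:=\frac{\langle\nu,z_i-\mu_i\rangle}{d_{ij}^2},\qquad
\zeta:=\frac{\langle\nu,\delta_i^1+\delta_j^1\rangle}{2d_{ij}^2},
\]
and $y_{ij}:=\frac12+\frac\lambda G\bigl(X-\frac12-\zeta\bigr)$.

\begin{lemma}[Loss of the comparator]\label{lem:comp}
For every $i$, we have $\ell_i(\omega^*,z_i)\le2\sum_{j\ne i}y_{ij}^2+8b_i^*$.
\end{lemma}

\begin{proof}
We may assume $R_i(z_i)\le\sqrt n$, since otherwise the loss is zero. Write $g:=g_{ij}(\omega^*,z_i)$. It suffices to show, for every $j\ne i$, that
\begin{equation}\label{eq:pt}
g\le\max\{y_{ij},0\}+2b_i^* .
\end{equation}
Indeed, $\phi$ is nondecreasing, $2$-Lipschitz and at most $2x^2$. So \eqref{eq:pt} bounds each of the two terms of $\ell_i$ by $4b_i^*$ plus the sum of $2y_{ij}^2$ over its range of $j$.

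\emph{Both classes regular.} Let $H:=h_{ij}/d_{ij}^2\ge\frac12$. By \eqref{eq:ek}, $G\le H\le G+2\epsilon_i+2\epsilon_j$. Therefore
\[
\frac{H-G}{2H}\le\min\{\tfrac12,2\epsilon_i+2\epsilon_j\}\le b_i^*+b_j^* .
\]
This gives \eqref{eq:pt}, because
\[
g=\frac12+\frac\lambda H\bigl(X-\tfrac12-\zeta\bigr)+b_i^*-b_j^*=\frac GHy_{ij}+\frac{H-G}{2H}+b_i^*-b_j^* .
\]

\emph{Some class irregular.} Let $c\in\{i,j\}$ be irregular. If the other class is also irregular, then $\|w_j^*-w_i^*\|\le\sqrt{h_{ij}}$. If it is regular, then
\[
\|w_j^*-w_i^*\|\le d_{ij}(1+\eta_c)\le\sqrt{2h_{ij}}\,(1+\eta_c).
\]
In either case \eqref{eq:mid} gives
\[
g\le\tfrac12+\tfrac32\sqrt{2n}\,(1+\eta_c)+b_i^*-b_j^*\le b_c^*+b_i^*-b_j^*\le2b_i^* .\qedhere
\]
\end{proof}

\begin{lemma}[Second moment of the score]\label{lem:mom}
With $T=T_{ij}$, we have $\frac12\EE(y_{ij}^2+y_{ji}^2)\le\lambda T+(128T^2+18T)/n$.
\end{lemma}

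\begin{proof}
Let $u:=1/G-1$. Since $1-\lambda=4\tau\lambda$,
\[
y_{ij}/\lambda=(1+u)X+(2\tau-u/2)-\zeta/G .
\]
The variable $X$ has mean zero and variance $\tV_{ij}$, and is independent of the support set. Exchanging $i$ and $j$ leaves $G$ unchanged and reverses the sign of $\zeta$. Hence
\begin{align*}
\frac{\EE(y_{ij}^2+y_{ji}^2)}{2\lambda^2}&\le T\,\EE(1+u)^2+\EE(2\tau-u/2)^2+4\EE\zeta^2\\
&=T+4\tau^2+2(T-\tau)\EE u+(T+\tfrac14)\EE u^2+4\EE\zeta^2 .
\end{align*}
We have $\EE\zeta^2\le T/(2n)$. Since $|G-1|\le2\max_k|e_k|$, \eqref{eq:ek} gives $\EE(G-1)^2\le16T/n$. As $G\ge\frac12$, it follows that $\EE u^2\le64T/n$. Also
\[
u=-(G-1)+\frac{(G-1)^2}G\le-2e_1+2(G-1)^2,
\]
so $\EE u\le32T/n$. Insert these bounds and use $0\le\tau\le T$, $\lambda\le1$ and $\lambda^2(T+4\tau^2)\le\lambda T$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:joint}]
Put $\Lambda_i:=(1+S_i)(S_i+W_i)/n$. If $i$ is regular, then $\|\theta_i^*\|^2\le2\epsilon_i$, $b_i^*\le2\epsilon_i$ and $(b_i^*)^2\le\epsilon_i$. If $i$ is irregular, then $\theta_i^*=0$ and $b_i^*\le(b_i^*)^2\le18n(1+\eta_i^2)$. By \eqref{eq:irr},
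\[
\EE\bigl[b_i^*+(b_i^*)^2+\|\theta_i^*\|^2\bigr]\lesssim\frac{W_i+S_i^2+S_iW_i}n\le\Lambda_i .
\]
Next, $\Gamma_i\le I_i+2\|z_i-a_i\|^2/(nr_i^2)$ and $\EE\|z_i-a_i\|^2\le2v_i$. Thus $\EE\Gamma_i\le(32S_i+4W_i)/n\le32\Lambda_i$. Finally, Lem.~\ref{lem:mom} and $\sum_{j\ne i}T_{ij}^2\le S_i^2$ give
\[
\sum_i\sum_{j\ne i}\EE y_{ij}^2\le\sum_i(\lambda S_i+128\Lambda_i).
\]
Insert Lem.~\ref{lem:comp} and these three estimates into Prop.~\ref{prop:oracle}. For an absolute constant $K_0$,
\[
C\cdot\err^{\rm joint}_m(f)\le\bigl(1+\tfrac1n\bigr)\sum_i2\lambda S_i+K_0\sum_i\Lambda_i\le\sum_i2\lambda S_i+(K_0+2)\sum_i\Lambda_i .
\]
The theorem follows because $n\ge m/5$.
\end{proof}

\subsection{The nearest centroid}

\begin{proof}[Proof of Thm.~\ref{thm:ncc}(a)]
\emph{The bound.} Fix $i$, and put $\xi:=z_i-\mu_i$, $\delta_c:=\widehat\mu_c-\mu_c$ and $Q:=\|\delta_i\|^2/r_i^2$. For $j\ne i$ let
\[
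Y_j:=\frac2{d_{ij}^2}\bigl(\langle\nu,\xi\rangle-\langle\nu,\delta_j\rangle+\langle\xi,\delta_j-\delta_i\rangle\bigr).
\]
Expanding the squares,
\[
\|z_i-\widehat\mu_j\|^2-\|z_i-\widehat\mu_i\|^2=d_{ij}^2(1-Y_j)+\|\delta_j\|^2-\|\delta_i\|^2 .
\]
An error therefore implies $Y_j+Q\ge1$ for some $j$. Then either $Q\ge1$ or $Y_j^2\ge(1-Q)^2\ge1-2Q$. So the indicator of an error is at most $2Q+\sum_{j\ne i}Y_j^2$.

We have $\EE Q=W_i/m$. The three terms of $Y_j$ are centered and uncorrelated, so
\[
\EE Y_j^2=4\tV_{ij}+\frac{4\tV_{ji}}m+\frac{4\tr\bigl(\Sigma_i(\Sigma_i+\Sigma_j)\bigr)}{m\,d_{ij}^4}.
\]
The traces for $(i,j)$ and $(j,i)$ add up to $\|\Sigma_i+\Sigma_j\|_F^2$. Averaging over $i$ proves the bound.

\emph{Comparison with \eqref{eq:old}.} Multiply both bounds by $C$. Fix an unordered pair, labeled so that $v_j\ge v_i$, and put
\[
\sigma:=\tV_{ij}+\tV_{ji}\le V_{ij},\qquad \alpha:=\frac{v_j-v_i}{md_{ij}^2}\in[0,1).
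\]
After bounding $W_c\le\sum_{l\ne c}v_c/d_{cl}^2$, the pair contributes at most $4\sigma+(6V_{ij}+4V_{ij}^2)/m$ to our bound.

In \eqref{eq:old}, the squared sum is at least $E^1_{ij}+3E^2_{ij}=4(V_{ij}+V_{ij}^2)/m$. Using $(1\pm\alpha)^{-2}\ge1\mp2\alpha$, the pair contributes at least
\[
4\sigma+\frac{8(V_{ij}+V_{ij}^2)}m-8\alpha\tV_{ij}\ \ge\ 4\sigma+\frac{8V_{ij}+7V_{ij}^2}m .
\]
The last step uses $\tV_{ij}\le v_i/d_{ij}^2$ and $(v_i+v_j)^2-8v_i(v_j-v_i)=(v_j-3v_i)^2\ge0$.
\end{proof}

\section{Optimality of the bounds}

\subsection{A family of hard problems}

Let $C,m,t,V$ be as in Thm.~\ref{thm:minimax}, and set
\[
p:=\frac{4t}{1+4t},\quad \pi:=(C-1)p,\quad N:=\lfloor V/3\rfloor,\quad q:=\frac1{6N+2m},\quad \gamma:=1-p-Nq .
\]
Then $p\le\frac13$, $\pi\le\frac12$, $Nq\le\frac16$ and $\gamma\ge\frac12$. Take orthonormal vectors $\be_c$ and $\be_{k,c}$ for $c\in[C]$ and $k\in[N]$. Given permutations $\sigma_1,\dots,\sigma_N$ of $[C]$, let the feature of class $i$ be
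\[
z_i=\begin{cases}
\be_i+\be_j&\text{with probability }p\text{ for each }j\ne i\quad\text{(shared atoms)},\\
\sqrt{\gamma/q}\;\be_{k,\sigma_k(i)}&\text{with probability }q\text{ for each }k\in[N]\quad\text{(rare atoms)},\\
\be_i&\text{with probability }1-\pi-Nq .
\end{cases}
\]
The length of the rare atoms is chosen so that they project onto every decision axis of class $i$ exactly as $\be_i$ does.

\begin{lemma}\label{lem:family}
Every such problem belongs to $\mathcal P(t,V)$.
\end{lemma}

\begin{proof}
The means are $\mu_i=\gamma\be_i+p\sum_c\be_c+\sqrt{\gamma q}\sum_k\be_{k,\sigma_k(i)}$. Hence
\[
d_{ij}^2=2\gamma^2+2N\gamma q=2\gamma(1-p).
\]
The variable $\langle z_i,\mu_i-\mu_j\rangle$ equals $0$ at the atom $\be_i+\be_j$ and equals $\gamma$ at every other atom of class $i$. Therefore
\[
\tV_{ij}=\frac{\gamma^2p(1-p)}{4\gamma^2(1-p)^2}=t .
\]
Next, $\EE\|z_i\|^2=1-Nq+\pi+N\gamma$ and $\|\mu_i\|^2=(1-Nq)^2+\pi p+Nq\gamma$. Subtracting gives $v_i=N\gamma+\pi(1-p)+Nqp$. Since $N\ge1$,
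\[
V_{ij}=\frac N{1-p}+\frac\pi\gamma+\frac{Nqp}{\gamma(1-p)}\le\frac{3N}2+1+\frac16\le3N\le V.\qedhere
\]
\end{proof}

\subsection{The minimax error}

\begin{proof}[Proof of Thm.~\ref{thm:minimax}]
\emph{Upper bound.} If $m\le V$, it is enough that the error is at most $1$. Otherwise $m>3$, and we apply Thm.~\ref{thm:joint} with $\tau=t$. Here $T_{ij}=t$, $S_i\le\frac18$ and $W_i\le V$, so $(1+S_i)(S_i+W_i)\le2V$.

\emph{Lower bound.} Fix a rule, and draw $\sigma_1,\dots,\sigma_N$ independently and uniformly. By Lem.~\ref{lem:family}, it suffices to bound its average error from below. The errors on shared atoms and on rare atoms add.

The atom $\be_i+\be_j$ has mass $p$ in both class $i$ and class $j$, and any prediction there is wrong for at least one of them. The shared atoms therefore contribute at least
\[
\binom C2\frac pC=\frac{2(C-1)t}{1+4t}.
\]

For the rare atoms, fix $k$. Let $M$ be the number of classes whose $k$th rare atom is absent from the support set. It is binomial with parameters $C$ and $(1-q)^m$. All choices of permutations consistent with the support set give it the same likelihood. So, given the support set, the $M$ unseen atoms are matched uniformly to these $M$ classes, and each is labeled correctly with probability at most $1/M$. The conditional expected number of mislabeled atoms is thus at least
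\[
\max\{M-1,0\}\ge M(M-1)/C .
\]
The right side has mean $(C-1)(1-q)^{2m}$. This is at least $(C-1)/\mathrm e$, because $q\le1/(2m+1)$. Each rare atom has mass $q/C$ in the test mixture. Summing over $k$ and using $N\ge V/6$, the rare atoms contribute at least
\[
\frac{C-1}{C}\cdot\frac{Nq}{\mathrm e}\ge\frac{V}{12\mathrm e\,(V+2m)}\ge\frac1{100}\min\Bigl\{1,\frac Vm\Bigr\}.
\]
The construction uses $C(1+N)$ dimensions.
\end{proof}

\subsection{The lower bound for the nearest centroid}

\begin{proof}[Proof of Thm.~\ref{thm:ncc}(b)]
Let $s:=\sqrt{V/2}>1$, $k:=\lfloor C/2\rfloor$ and $p:=\min\{s^4/m^2,1/(2km)\}$. Take orthonormal vectors $\be_0,\dots,\be_C$, and let $z_c=\be_c/\sqrt2+\xi_c\be_0$. For $c\le k$, the scalar $\xi_c$ equals $\pm m/s$ with probability $p/2$ each, and is zero otherwise. For $c>k$, it equals $\pm s$ with probability $\frac12$ each. Then $d_{ij}=1$, $\tV_{ij}=0$ and $v_c\le s^2$, so the problem lies in $\mathcal P(0,V)$.

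Write $\bar\xi_c$ for the empirical mean of the scalars of class $c$. Consider the event that exactly one of the $km$ scalars sampled from the first $k$ classes is nonzero. Its probability is $kmp(1-p)^{km-1}\ge kmp/2$. On this event, $\bar\xi_j=\pm1/s$ for one class $j\le k$.

Take a test point from a class $i>k$. By symmetry and independence, with conditional probability at least $\frac14$ we have both $\xi_i\bar\xi_j>0$ and $\xi_i\bar\xi_i\le0$. In that case
\[
\|z_i-\widehat\mu_j\|^2=1+(s-1/s)^2<s^2\le\|z_i-\widehat\mu_i\|^2,
\]
and NCC errs. At least half of the classes have $i>k$, and $k\ge C/3$. Therefore
\[
\err^{\rm NCC}_m(f)\ge\frac{kmp}{16}=\frac1{16}\min\Bigl\{\frac{kV^2}{4m},\frac12\Bigr\}\ge\frac1{192}\min\Bigl\{1,\frac{CV^2}m\Bigr\}.\qedhere
\]
\end{proof}

\end{document}
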